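# Unknown Unknowns at the Minimax Rate: Log-Free Regret after a Nearly Optimal Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that does not know which states exist has to discover them while it collects reward. For this problem, Zhu, de Carvalho, Yang and He obtain regret $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$, assuming that undiscovered states are no more valuable than the average known state. We remove this assumption and improve every term. With probability at least $1-\delta$, our algorithm has regret
$$\mathcal O\Big(\sqrt{H^3SAT\log(e/\delta)}+H^2SA\log^2(eHSA/\delta)\Big),$$
with no hidden logarithms. It knows neither $S$ nor $T$. The guarantee depends only on the states actually encountered, so the state space may be countably infinite.

The result is new even when the state space is known. The expected regret is $\mathcal O(\sqrt{H^3SAT})$, which is optimal up to an absolute constant, once $T\ge HSA\log^4(eHSA)$. The best previous bound reaches this rate only when $T\gtrsim H^3S^3A\log^4T$.

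## 1. Introduction

In episodic reinforcement learning, an agent plays $T$ episodes of $H$ steps in a Markov decision process with $S$ states and $A$ actions. Its regret is the reward it loses against an optimal policy. In the worst case the expected regret is $\Omega(\sqrt{H^3SAT})$ for $T\ge HSA$ [6]. Most algorithms that approach this rate are given the state space in advance.

Suppose instead that the agent learns of a state only by arriving there. Zhu et al. [16] call such a state an *unknown unknown*, and formalise the problem as an *episodic Markov decision process with growing awareness* (EMDP-GA). Their main theorem bounds the regret by
$$\tilde{\mathcal O}\big(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T\big).$$
It requires a *homeland condition*: the optimal values of every undiscovered state must be at most their averages over the discovered states. The algorithm is also tuned with $S$ and $T$.

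For a known state space, there are two stronger and mutually incomparable results. Zhang et al. [14] match the lower bound for every $T$, up to a factor $\log^{5/2}(HSAT/\delta)$. Zamir et al. [13] remove the logarithms from the leading term of the expected regret, but pay an additive $H^3S^2A\log^2T$.

This paper improves on all three results with one algorithm, *multiscale optimistic value iteration with growing awareness* (MOVI-GA). It rests on two ingredients.

1. We design a Bellman backup whose expected shortfall, at the worst sample size, is proportional to the variance of the function being backed up. There is no additive error, so shortfalls can be summed along an optimal trajectory without losing a factor of $H$ or $S$.
2. We control the dependence between the data and the value estimates by a union bound in which each state is named by the transition that revealed it. The cost of this union bound does not involve states that were never seen.

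The resulting regret matches the lower bound up to a constant once $T$ exceeds $HSA$ by a polylogarithmic factor. This holds both in expectation and with high probability, with the optimal dependence on the confidence level.

## 2. Related Works

**Regret in episodic Markov decision processes.** Azar et al. [2] first reached the minimax rate up to logarithms, for large $T$. Ménard et al. [12] obtained the lower-order term $\tilde{\mathcal O}(H^4SA)$ with UCBMQ, the algorithm that [16] extends. Zhang et al. [14] removed the polynomial burn-in for the algorithm MVP of [15]. We borrow three devices from [14, 15]: monotone backups, doubling blocks of samples, and a union bound over update schedules ("profiles") combined with independence between steps.

**Logarithmic factors.** For bandits, MOSS [1] removes the logarithm by letting the confidence level depend on the sample size. Zamir et al. [13] carry this idea to episodic problems and weight the failures of optimism by the occupancy of an optimal policy. Theirs is the closest work, and we follow that strategy. Their bonus is at least of order $H^2S/n$ after $n$ visits, which our backup avoids. Earlier, Lee and Oh [10] used a bonus proportional to $1/n$ and tolerated a controlled underestimate, which they call quasi-optimism. Each scale of our backup contains a bonus of that kind. For time-homogeneous transitions and returns in $[0,1]$, the analogous log-free rate $\sqrt{SAT}$ is unattainable [5].

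**Awareness.** Growing awareness originates in decision theory; see [8]. Halpern et al. [7] study Markov decision processes whose states and actions are only partly known. Chen et al. [4] give algorithms that need no knowledge of the state space. Their bounds depend on the set of reachable states and carry logarithmic factors. Giving unexplored states the maximal value goes back at least to R-MAX [3]. Our naming of states is a form of sample compression [11].

## 3. Notations and Preliminaries

**Episodic Markov decision process.** The state space $\mathcal S$ is finite or countable, and the action space $\mathcal A$ has $A\ge2$ elements. Every episode starts at a fixed state $s_1$ and lasts $H$ steps. A *node* is a pair $(h,s)\in[H]\times\mathcal S$, and a *triple* is $x=(h,s,a)$. Playing $x$ reveals a deterministic reward in $[0,1]$ and a next state drawn from an unknown law $P_x$. We write $P_xf$ and $\mathrm{Var}_xf$ for the mean and variance of $f$ under $P_x$.

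**Value functions and regret.** Let $r(x)$ be the reward *divided by $H$*, so that all values lie in $[0,1]$. Let $\mathsf E^\pi$ denote expectation over a fresh trajectory $x_h=(h,s_h,a_h)$ of a policy $\pi$, with every other random quantity held fixed. Then $V_1^\pi(s_1)=\mathsf E^\pi\sum_hr(x_h)$. The optimal values satisfy
$$V^*_{H+1}=0,\qquad V_h^*(s)=\max_a\big\{r(h,s,a)+P_{h,s,a}V^*_{h+1}\big\},$$
and $\pi^*$ is a deterministic policy attaining these maxima. If $\pi^t$ is played in episode $t$, the regret in the *original* reward units is
$$\mathcal R^T=H\sum_{t=1}^T\big(V_1^*-V_1^{\pi^t}\big)(s_1).$$

**Conventions.** The letter $C$ denotes absolute constants that may change between occurrences. For a confidence parameter $\delta\in(0,1]$ and $n\ge1$, put
$$\ell=\log(e/\delta),\qquad \zeta_n=\ell+\log n,\qquad L_n=\zeta_n\log(eH\zeta_n),\qquad\eta=\tfrac1{128}.$$

## 4. Growing Awareness without a Homeland

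### 4.1 Measuring Awareness

The agent knows $\mathcal A$, $H$ and $\delta$, and it recognises states it has seen before. As in [16], the aware domain $\mathcal S_t$ consists of an initial set $\mathcal S_0$ and the states $s_h^k$ visited at steps $h\le H$ of episodes $k\le t$. Our algorithm makes no use of $\mathcal S_0$, and we assume nothing about the values of undiscovered states.

**Definition 1 (aware size).** Let $N_0=0$ and
$$N_t=A\cdot\big|\{(h,s_h^k):h\le H,\ k\le t\}\big|.$$

Thus $N_t\le N_{t-1}+HA$, and $HA\le N_t\le HA|\mathcal S_t|$ for $t\ge1$.

### 4.2 A Multiscale Backup

The successive next-state samples of a triple are divided into disjoint *blocks*. Block $j\ge0$ consists of the samples numbered $2^j,\dots,2^{j+1}-1$. For a block $b$, let $n_b$ be its size and $\hat P_b$ its empirical law, and put $\widehat{\mathrm{Var}}_bf=\hat P_bf^2-(\hat P_bf)^2$.

Given $\lambda\in(0,\eta]$, define $\theta_i=2^i\lambda$ and $\ell_i=\ell+i$. Let $I$ be the largest integer with $\theta_I\le\eta$. For $f:\mathcal S\to[0,1]$, set
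$$U_bf=\min_{0\le i\le I}\Big\{\hat P_bf+\theta_i\widehat{\mathrm{Var}}_bf+\frac{4\ell_i}{\theta_in_b}\Big\}.\tag{1}$$

The next lemma is proved in Appendix C.

**Lemma 1.** If $0\le f\le f'\le1$, then $0\le U_bf\le U_bf'$. Moreover, for every fixed $f:\mathcal S\to[0,1]$,
$$\mathbb E\sup_b\,(P_xf-U_bf)_+\le64\,e^{-\ell}\lambda\,\mathrm{Var}_xf,$$
where $b$ ranges over all blocks of an infinite i.i.d. sample from $P_x$.

### 4.3 Learning with Growing Awareness

MOVI-GA runs in phases. It begins at step (0) with $t=1$.

**(0) Starting a phase.** Discard all samples and visit counts, but keep the list of visited nodes. Set
$$N=2(N_{t-1}+HA),\qquad K=\max\{2t,\ NL_N^2/\ell\},\qquad\lambda=\eta\sqrt{N\ell/K}.$$
Since $L_N\ge\ell$, we have $K\ge N\ell$ and $\lambda\le\eta$.

**(1) Planning.** Set $V^t_{H+1}=0$. For $h=H,\dots,1$ and $x=(h,s,a)$, define
$$Q^t(x)=\begin{cases}\min\{1,\ r(x)+U_bV^t_{h+1}\}&\text{if $b$ is the last completed block of $x$},\\ 1&\text{if $x$ has no completed block},\end{cases}\tag{2}$$
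and $V_h^t(s)=\max_aQ^t(h,s,a)$. Unknown unknowns have value $1$ by default and need no storage.

**(2) Acting.** Play the policy $\pi^t$ that is greedy for $Q^t$, breaking ties by a fixed order on $\mathcal A$. Record the samples and any new nodes. Increase $t$ by one.

**(3) Checking awareness.** If $t\le K$ and $N_{t-1}+HA\le N$, go to (1). Otherwise go to (0).

## 5. Theoretical Analysis

### 5.1 Minimax Regret under Growing Awareness

Define
$$\Gamma(n,T)=\sqrt{nT\ell}+nL_n.$$
The following theorem is proved in Appendix D.

**Theorem 1.** There is an absolute constant $C$ such that, for every process as in Section 3, every $\delta\in(0,1]$ and every $T\ge1$, MOVI-GA satisfies:

(a) $\mathbb P\big(N_T\le n\text{ and }\mathcal R^T>CH\,\Gamma(n,T)\big)\le\delta$ for every $n\ge1$;

(b) $\mathbb E\,\mathcal R^T\le CH\,\mathbb E\,\Gamma(N_T,T)$.

**Corollary 1.** Suppose $|\mathcal S|=S<\infty$, and let $\zeta=\log(eHSA/\delta)$. Both with probability at least $1-\delta$ and in expectation,
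$$\mathcal R^T\le C\Big(\sqrt{H^3SAT\log(e/\delta)}+H^2SA\,\zeta\log(eH\zeta)\Big).$$
In particular:

(i) With $\delta=1$, we have $\mathbb E\,\mathcal R^T\le C\sqrt{H^3SAT}$ whenever $T\ge HSA\log^4(eHSA)$.

(ii) For every $T$, with probability at least $1-\delta$, we have $\mathcal R^T\le C\sqrt{H^3SAT\,\zeta\log(eH\zeta)}$.

*Proof.* Apply Theorem 1 with $N_T\le n=HSA$. For (i), use $\log(eH\zeta)\le2\zeta$. For (ii), use $\mathcal R^T\le HT$, $\min\{T,nL_n\}\le\sqrt{nTL_n}$ and $\ell\le L_n$. ∎

The leading term cannot be improved. The next statement combines the instances of [6] with a standard bandit argument [9, Chapter 17]. We claim no novelty for it, and prove it in Appendix E for completeness.

**Proposition 1.** Let $d\ge1$ be an integer, $S=3+(A^d-1)/(A-1)$, $H\ge3d$, $\delta<1/4$ and $T\ge2HSA\log\frac1{4\delta}$. For every algorithm, even one that knows $\mathcal S$, there is an instance with
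$$\mathbb P\Big(\mathcal R^T\ge C^{-1}\sqrt{H^3SAT\log\tfrac1{4\delta}}\Big)\ge\delta.$$

**Remark 1.** Theorem 1 remains informative when infinitely many states are reachable. Suppose that, under every policy, an episode visits the $j$-th state with probability at most $\kappa j^{-1/\alpha}$, where $0<\alpha<1$. Then
$$\mathbb EN_T\le HA\sum_j\min\{1,\kappa Tj^{-1/\alpha}\}=\mathcal O(T^\alpha)$$
for fixed $H,A,\kappa,\alpha$. Since $N_T\le HAT$, part (b) with $\delta=1$ and Jensen's inequality give $\mathbb E\,\mathcal R^T=\mathcal O(T^{(1+\alpha)/2})$.

**Comparison with existing methods.** Table 1 compares the bounds in the model of Section 3 with $S$ finite. The bound of [13] is in expectation, the other earlier bounds hold with high probability, and ours holds in both senses. Relative to [13], the number of episodes needed for the exact minimax rate falls by a factor of at least order $H^2S^2$. Relative to [14], Corollary 1(ii) lowers the power of the logarithm from five to at most two, and removes $T$ from it.

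*Table 1: Regret bounds, up to absolute constants.*

| Algorithm | Regret | Uses $S$ |
|---|---|---|
| UCBMQ [12] | $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA)$ | yes |
| UCBMQ-GA [16], under the homeland condition | $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$ | yes |
| MVP [14] | $\sqrt{H^3SAT\log^5(HSAT/\delta)}$ | yes |
| MORE-UCBVI [13] | $\sqrt{H^3SAT}+H^3S^2A\log^2T$ | yes |
| **MOVI-GA** | $\sqrt{H^3SAT\log(e/\delta)}+H^2SA\log^2(eHSA/\delta)$ | **no** |

**Proof sketch.** The first four steps bound the normalised regret of one phase by a multiple of $B=\sqrt{NK\ell}$.

*Step 1: Separate shortfall and surplus.* The regret is at most the amount by which $V^t_1(s_1)$ falls below $V_1^*(s_1)$, plus the Bellman surpluses along $\pi^t$. By Lemma 1, the first part is of order $\lambda K$.

*Step 2: Split the surplus.* Write $V^t=V^*+\Delta^t$. The contributions of $V^*$ at the intermediate scales of (1) decay geometrically, so no logarithm enters the leading term.

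*Step 3: Decouple $\Delta^t$ from the data.* A union bound over records of discovery bounds the contribution of $\Delta^t$ by a small multiple of its variance, plus a term of order $B$.

*Step 4: Close the recursion.* The total variance of $\Delta^t$ is itself bounded by the shortfall and the surplus.

*Step 5: Sum over phases.* The values of $B$ grow geometrically, so the last phase dominates.

### 5.2 Time and Space Complexity

We count arithmetic operations and dictionary accesses at unit cost. The proof is in Appendix E.

**Theorem 2.** Over $T$ episodes, MOVI-GA uses $\mathcal O(HT)+\tilde{\mathcal O}(N_T^2|\mathcal S_T|)$ time and $\mathcal O(N_T|\mathcal S_T|)$ space.

For finite $\mathcal S$, the space is $\mathcal O(HS^2A)$, as in [16]. The time is $\mathcal O(HT)+\tilde{\mathcal O}(H^2S^3A^2)$. This is below the $\mathcal O(H(S+A)T)$ of [16] for large $T$, but can exceed it for small $T$.

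## 6. Conclusion

After a burn-in that is nearly linear in $HSA$, ignorance of the state space costs at most a constant factor in worst-case regret. No assumption on the values of undiscovered states is needed.

**Limitations.** For $T\le HSA$, the bound $\mathcal R^T\le\sqrt{H^3SAT}$ is trivial. In the window $HSA<T<HSA\log^4(eHSA)$, our bound can still exceed the lower bound by a logarithmic factor, and we do not settle the exact rate there. Our constants are not optimised.

## Appendix A. Additional Notations for a Single Phase

Until Step 5 of Appendix D, we fix one phase and condition on the history before it. Then $N,K,\lambda$ are constants, with $H\le N$ and $4\le N\le N\ell\le K$. The phase has at most $K$ episodes and visits at most $N/A$ nodes. Sums and maxima over $t$ range over its episodes. With $B=\sqrt{NK\ell}$,
$$\lambda K=\eta B,\qquad N\ell/\lambda=B/\eta,\qquad H\ell\le B.\tag{3}$$

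**The sample table.** Draw independent entries $y_{x,u}\sim P_x$ for all triples $x$ and all $u\ge1$. Let the $u$-th visit to $x$ in the phase move to $y_{x,u}$. This gives the correct law of the interaction, and it defines every block whether or not the algorithm reads it. A block is *started* if the phase reads its first entry.

**An order relation.** For a real random variable $\xi$, write $\xi\preceq B$ if
$$\mathbb E(\xi-CB)_+\le Ce^{-\ell}B$$
for an absolute constant $C$. This property is preserved by adding a bounded number of such variables, by multiplying by a positive absolute constant, and by passing to a smaller variable. Integrating Markov's inequality shows that, for $\gamma>0$,
$$\mathbb Ee^{\gamma\xi}\le1\quad\Longrightarrow\quad\mathbb E(\xi-\ell/\gamma)_+\le e^{-\ell}/\gamma.\tag{4}$$

**Three sums.** Let $\Delta_h^t=V_h^t-V_h^*$. For a triple $x$ at step $h$, define the *surplus*
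$$\varepsilon^t(x)=\big(Q^t(x)-r(x)-P_xV^t_{h+1}\big)_+.$$
Writing $x_h^t$ for the triple played at step $h$ of episode $t$, put
$$X=\sum_{t,h}\varepsilon^t(x_h^t),\qquad Y=\sum_{t,h}\mathrm{Var}_{x_h^t}\Delta^t_{h+1},\qquad Z=\sum_{t,h}\mathrm{Var}_{x_h^t}V^*_{h+1}.$$
Every summand lies in $[0,1]$. Let $\bar X,\bar Y,\bar Z$ be the same sums with the contribution of episode $t$ replaced by its expectation under $\mathsf E^{\pi^t}$.

Whether an episode belongs to the phase is decided before it is played. We may therefore pad the sums with zeros and apply Lemma 8 of Appendix F. Together with (3) and (4), it gives
$$\bar X-2X\preceq B,\qquad Y-2\bar Y\preceq B,\qquad Z-2\bar Z\preceq B.\tag{5}$$
Rewards are nonnegative, so $V_h^*(s)\ge P_{h,s,a}V^*_{h+1}$. Lemma 7 with $f_h=1-V_h^*$ then gives $\bar Z\le K$. Consequently,
$$\mathbb EZ\le K,\qquad\lambda Z\preceq B.\tag{6}$$

**Lemma 2.** At most $M=\lceil N\log_2(2+2HK/N)\rceil$ blocks are started, and $M(\ell+\log K)\le CB$.

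*Proof.* A triple visited $u$ times starts at most $\log_2(2+2u)$ blocks. There are at most $N$ visited triples and at most $HK$ visits, so concavity gives the first claim.

Let $\zeta=\zeta_N$ and $\rho=B/N$. The choice of $K$ gives $\rho\ge L_N$. Since $K/N\le\rho^2$,
$$M\le CN\log(eH\rho),\qquad\ell+\log K\le\zeta+2\log\rho.$$
Write $\rho=\zeta\mu$, where $\mu\ge\log(eH\zeta)\ge1$. Then
$$\zeta\log(eH\rho)=\zeta\big(\log(eH\zeta)+\log\mu\big)\le2\rho.$$
Also $\log(eH)\le\zeta$, so
$$\log\rho\cdot\log(eH\rho)\le\zeta\log\rho+\log^2\rho\le3\rho.$$
Hence $M(\ell+\log K)\le CN\rho=CB$. ∎

## Appendix B. Concentration

Let $b$ be a block of a triple $x$. For $f:\mathcal S\to[-1,1]$ and $0<\gamma\le\eta$, put $\bar f=f-P_xf$ and
$$\Psi_b^\gamma(f)=\sum_{y\in b}\big(\bar f(y)+2\gamma\bar f(y)^2-4\gamma\mathrm{Var}_xf\big),$$
where the sum runs over the $n_b$ entries of $b$.

**Lemma 3.** Each summand $\psi$ of $\Psi_b^\gamma(f)$ is at most $3$. If $f$ is fixed, then $\mathbb Ee^{\gamma\psi}\le1$.

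*Proof.* Since $|\bar f|\le2$, we have $\psi\le2+8\gamma\le3$. The variable $z=\gamma\bar f(1+2\gamma\bar f)$ satisfies $z^2\le2\gamma^2\bar f^2\le1$. Therefore
$$\mathbb Ee^z\le1+\mathbb Ez+\mathbb Ez^2\le1+4\gamma^2\mathrm{Var}_xf\le\exp(4\gamma^2\mathrm{Var}_xf).\qquad∎$$

### B.1 The optimal value function

For a block $b$ of a triple $x$ at step $h$, define the deterministic quantities
$$v_b=n_b\mathrm{Var}_xV^*_{h+1},\qquad\phi_b=\min_{0\le i\le I}\{\theta_iv_b+\ell_i/\theta_i\}.$$
Let $i(b)$ be a minimiser, and put
$$F_b=\big(\Psi_b^{\theta_{i(b)}}(V^*_{h+1})\big)_++4\phi_b.$$

**Lemma 4.** The sum $F=\sum_{b\text{ started}}F_b$ satisfies $F\preceq B$.

*Proof.* We first bound $\Phi=\sum_{b\text{ started}}\phi_b$, distinguishing three kinds of block.

- If $\lambda^2v_b\ge\ell$, then $i=0$ gives $\phi_b\le2\lambda v_b$. The started blocks of a triple have total size at most twice its number of visits. These blocks thus contribute at most $4\lambda Z$.
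- If $\theta_I^2v_b<\ell$, then $i=I$ gives $\phi_b\le2\ell_I/\theta_I\le4\ell_I/\eta$. Since $I\le\frac12\log_2K\le\log K$, these blocks contribute at most $4M(\ell+\log K)/\eta$.
- Otherwise, some $i<I$ satisfies $\theta_i^2v_b<\ell\le4\theta_i^2v_b$, and $\phi_b\le2\ell_i/\theta_i$. Block sizes double, so each $i$ arises for at most two blocks of a given triple. As $\sum_{i\ge0}\ell_i/\theta_i=(2\ell+2)/\lambda\le4\ell/\lambda$, these blocks contribute at most $16N\ell/\lambda$.

By (3) and Lemma 2, $\Phi\le4\lambda Z+CB$. By (6), $\Phi\preceq B$ and $\mathbb E\Phi\le CB$.

Next let $E_b=\big(\Psi_b^{\theta_{i(b)}}(V^*_{h+1})-\ell/\theta_{i(b)}\big)_+$, so that $F_b\le5\phi_b+E_b$. Lemma 3 and (4) give
$$\mathbb EE_b\le e^{-\ell}/\theta_{i(b)}\le e^{-\ell}\phi_b.$$
Whether $b$ is started is determined by the entries outside $b$: run the phase until it ends or first requests an entry of $b$. This event is therefore independent of $E_b$, and
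$$\mathbb E\sum_{b\text{ started}}E_b\le e^{-\ell}\sum_b\mathbb P(b\text{ started})\,\phi_b=e^{-\ell}\,\mathbb E\Phi\le Ce^{-\ell}B.$$
The lemma follows from $F\le5\Phi+\sum_{b\text{ started}}E_b$. ∎

### B.2 The data-dependent remainder

For a block $b$ at step $h$, put $G_b=\max_t\big(\Psi_b^\eta(\Delta^t_{h+1})\big)_+$. The next proof extends the profile argument of [14] to states that are revealed by the data.

**Lemma 5.** The sum $G=\sum_{b\text{ completed}}G_b$ satisfies $G\preceq B$.

*Proof.* **Records.** The *record* of the phase consists of three lists.

1. The visited nodes $z_1=(1,s_1),z_2,\dots$, in order of first visit in the phase.
2. For each $q\ge2$, the address $(x,u)$ of the table entry that first led to $z_q$. We call this entry the *witness* of $z_q$. Here $x=(z_p,a)$ for some $p<q$, and $u\le K$.
3. The completed blocks $b_1,\dots,b_m$, in order of completion. Here $m\le M$.

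Let $\omega$ range over the countably many records that can occur. The *shape* of $\omega$ consists of lists 2 and 3, with each node $z_p$ replaced by its index $p$. An item of either list is then specified by an index $p\le N/A$, an action, and a positive integer at most $K$. Both lists have length at most $M$. Hence there are at most $(NK+1)^{2M}$ shapes.

Let $\mathcal E_\omega$ be the event that, for every $q\ge2$, the entry at the witness address of $z_q$ equals the state of $z_q$. Distinct records of the same shape have disjoint events. Indeed, consider the first $q$ at which their nodes differ. The parent node agrees, so the witness address and the step agree, but the prescribed states differ. Therefore
$$\sum_\omega\mathbb P(\mathcal E_\omega)\le(NK+1)^{2M}.\tag{7}$$

**A fixed record.** Fix $\omega$ with $\mathbb P(\mathcal E_\omega)>0$. For $0\le\nu\le m$, let $V^{\omega,\nu}$ be the output of recursion (2) when exactly $b_1,\dots,b_\nu$ are declared completed. This is defined for every value of the table, and $V^{\omega,\nu}_{h+1}$ depends only on entries at steps greater than $h$.

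For a block $b$ of $\omega$ at step $h$, let $\tilde\Psi_b$ be the sum $\Psi_b^\eta$ with the summands of the witnesses omitted. Put
$$G_b^\omega=\max_{0\le\nu\le m}\big(\tilde\Psi_b(V^{\omega,\nu}_{h+1}-V^*_{h+1})\big)_+,\qquad G^\omega=\sum_{b\in\{b_1,\dots,b_m\}}G_b^\omega.$$

Conditioning on $\mathcal E_\omega$ fixes the witnesses and leaves all other entries independent with their original laws. Condition further on all entries at steps greater than $h$. The functions $V^{\omega,\nu}_{h+1}$ are now fixed. The variables $G_b^\omega$ at step $h$ are then independent, because blocks are disjoint. Bounding the maximum by a sum and using Lemma 3, each $e^{\eta G_b^\omega}$ has conditional mean at most $1+(M+1)$.

The terms of $G^\omega$ at later steps do not depend on the entries at step $h$. We may thus integrate out the steps in the order $h=1,\dots,H$, which gives
$$\mathbb E\big[e^{\eta G^\omega}\mid\mathcal E_\omega\big]\le(M+2)^M.\tag{8}$$

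**The realised record.** If the realised record is $\omega$, then $\mathcal E_\omega$ holds and every $V^t$ is one of the $V^{\omega,\nu}$. There are at most $N$ witnesses. Each lies in one block and contributes at most $3$, so $G\le G^\omega+3N$. By (7) and (8),
$$\mathbb Ee^{\eta G}\le e^{3\eta N}\sum_\omega\mathbb E\big[\mathbf 1_{\mathcal E_\omega}e^{\eta G^\omega}\big]\le e^{3\eta N}(NK+1)^{2M}(M+2)^M\le K^{10M}.$$
The last step uses $N\le M$ and the fact that $NK+1$ and $M+2$ are at most $K^3$. Now apply (4) to $G-10M\eta^{-1}\log K$ and use Lemma 2. ∎

## Appendix C. Approximate Optimism

**Proof of Lemma 1.** Nonnegativity is clear. For $f$ with values in $[0,1]$ and $\theta\le1/2$, the derivative of $\hat P_bf+\theta\widehat{\mathrm{Var}}_bf$ with respect to $f(s)$ is
$$\hat P_b(s)\big(1+2\theta(f(s)-\hat P_bf)\big)\ge0.$$
A minimum of monotone maps is monotone, which proves the first claim.

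For the second, put $g=f-P_xf$ and $\sigma^2=\mathrm{Var}_xf$. The case $\sigma=0$ is trivial, so assume $\sigma>0$. Fix a block $b$ and an index $i$, and abbreviate $n=n_b$, $\theta=\theta_i$ and $w=n\theta^2\sigma^2$. Define
$$\xi_{b,i}=\Big(-\hat P_bg-\theta\widehat{\mathrm{Var}}_bg-\frac{4\ell_i}{\theta n}\Big)_+.$$
We claim that
$$\mathbb E\xi_{b,i}\le4e^{-\ell_i}\theta\sigma^2\min\{w,1/w\}.\tag{9}$$
To prove this, we bound the probability of the event $\{n\theta\xi_{b,i}>u\}$ for $u\ge0$.

*Case $w\le1$.* The event implies $-\theta\sum_{y\in b}g(y)>4\ell_i+u$. A centred variable $z\le1$ satisfies Bennett's bound $\mathbb Ee^{\tau z}\le\exp((e^\tau-1-\tau)\mathbb Ez^2)$ for $\tau\ge0$. Apply it to $z=-\theta g(y)$ with $e^\tau=e/w$. The event then has probability at most
$$e^e(w/e)^{4\ell_i+u}\le w^2e^{-\ell_i-u},$$
where we used $\ell_i\ge1$. Integrating over $u$ gives $\mathbb E\xi_{b,i}\le w^2e^{-\ell_i}/(n\theta)=e^{-\ell_i}\theta\sigma^2w$.

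*Case $w>1$.* On the event, $\hat P_bg\in[-1,0)$, and so
$$\hat P_bg+\theta\widehat{\mathrm{Var}}_bg\ge2\hat P_bg+\theta\hat P_bg^2.$$
With $z(y)=\theta g(y)/2$, the event thus implies $\sum_{y\in b}(z(y)+z(y)^2)<-\ell_i-u/4$. For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$, and $z(y)$ is centred. By Markov's inequality, the event has probability at most $e^{-\ell_i-u/4}$. Integrating gives $\mathbb E\xi_{b,i}\le4e^{-\ell_i}/(n\theta)=4e^{-\ell_i}\theta\sigma^2/w$.

This proves (9). For fixed $i$, the value of $w$ doubles from each block to the next, so $\sum_b\min\{w,1/w\}\le4$. Also
$$\sum_ie^{-\ell_i}\theta_i\le\lambda e^{-\ell}\sum_{i\ge0}(2/e)^i\le4\lambda e^{-\ell}.$$
The lemma follows because $\sup_b(P_xf-U_bf)_+\le\sum_{b,i}\xi_{b,i}$. ∎

**Lemma 6.** There is a random variable $D\ge0$ such that $V_1^*(s_1)-V_1^t(s_1)\le D$ throughout the phase, and $\mathbb ED\le192e^{-\ell}\lambda$. In particular, $KD\preceq B$.

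*Proof.* We construct a lower envelope $W$ of all the $V^t$. Set $W_{H+1}=0$. For $x=(h,s,\pi_h^*(s))$, define
$$\xi_h(s)=\sup_b\,(P_xW_{h+1}-U_bW_{h+1})_+,\qquad W_h(s)=r(x)+P_xW_{h+1}-\xi_h(s),$$
where $b$ ranges over all blocks of $x$ in the table. Since $0\le\xi_h(s)\le P_xW_{h+1}$, backward induction gives $0\le W_h\le V_h^*\le1$.

Backward induction also gives $W_h\le V_h^t$. Indeed, either $Q^t(x)=1$, or for some block $b$,
$$Q^t(x)=r(x)+U_bV^t_{h+1}\ge r(x)+U_bW_{h+1}\ge W_h(s).$$
We may therefore take
$$D=V_1^*(s_1)-W_1(s_1)=\mathsf E^{\pi^*}\sum_h\xi_h(s_h)\in[0,1].$$
Lemma 7 with $f_h=1-W_h$ shows that, for every value of the table,
$$\mathsf E^{\pi^*}\sum_h\mathrm{Var}_{x_h}W_{h+1}\le1+2D\le3.$$

The function $W_{h+1}$ depends only on entries at steps greater than $h$. Conditioning on those entries and applying Lemma 1,
$$\mathbb E\xi_h(s)\le64e^{-\ell}\lambda\,\mathbb E\,\mathrm{Var}_xW_{h+1}.$$
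The law of $s_h$ under $\pi^*$ does not depend on the table. Averaging over this law and summing over $h$ gives $\mathbb ED\le192e^{-\ell}\lambda$. The last assertion follows from (3). ∎

## Appendix D. Proof of Theorem 1

Let $R=\sum_t(V_1^*-V_1^{\pi^t})(s_1)$ be the normalised regret of the fixed phase.

**Step 1: Separate shortfall and surplus.** Since $\pi^t$ is greedy, telescoping gives
$$(V_1^t-V_1^{\pi^t})(s_1)=\mathsf E^{\pi^t}\sum_h\big(Q^t(x_h)-r(x_h)-P_{x_h}V^t_{h+1}\big)\le\mathsf E^{\pi^t}\sum_h\varepsilon^t(x_h).$$
By Lemma 6,
$$R\le KD+\bar X.\tag{10}$$

**Step 2: Split the surplus.** Consider a visit in episode $t$ to a triple $x$ at step $h$ whose last completed block is $b$. Put
$$g=V^*_{h+1}-P_xV^*_{h+1},\qquad g'=\Delta^t_{h+1}-P_x\Delta^t_{h+1}.$$
Then $\widehat{\mathrm{Var}}_bV^t_{h+1}\le2\hat P_bg^2+2\hat P_b(g')^2$. Choosing $i=i(b)$ in (1) and using $\theta_i\le\eta$,
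$$U_bV^t_{h+1}-P_xV^t_{h+1}\le\hat P_b(g+2\theta_ig^2)+\frac{4\ell_i}{\theta_in_b}+\hat P_b\big(g'+2\eta(g')^2\big).$$
The right-hand side equals
$$\frac{\Psi_b^{\theta_i}(V^*_{h+1})+4\phi_b+\Psi_b^\eta(\Delta^t_{h+1})}{n_b}+4\eta\mathrm{Var}_x\Delta^t_{h+1}.$$
Hence
$$\varepsilon^t(x)\le\frac{F_b+G_b}{n_b}+4\eta\mathrm{Var}_x\Delta^t_{h+1}.\tag{11}$$

**Step 3: Apply the decoupling bounds.** A block $b$ is the last completed block of its triple for at most $2n_b$ visits. Only the first visit to a triple has no completed block, and its surplus is at most $1$. Summing (11) gives
$$X\le N+2F+2G+4\eta Y.$$
Since $N\le B$, Lemmas 4 and 5 yield
$$X-4\eta Y\preceq B.\tag{12}$$

**Step 4: Close the recursion.** Apply Lemma 7 to $\pi^t$ with $f_h=1+\Delta_h^t\in[0,2]$. For $x=(h,s,\pi_h^t(s))$, the inequality $V_h^*(s)\ge r(x)+P_xV^*_{h+1}$ gives
$$f_h(s)-P_xf_{h+1}\le\varepsilon^t(x).$$
Moreover, $1-f_1(s_1)^2\le-2\Delta_1^t(s_1)\le2D$. Summing over $t$ gives $\bar Y\le2KD+4\bar X$, so
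$$\bar Y-4\bar X\preceq B.\tag{13}$$
Because $64\eta=1/2$, we have the identity
$$\tfrac12\bar X=(\bar X-2X)+2(X-4\eta Y)+8\eta(Y-2\bar Y)+16\eta(\bar Y-4\bar X).$$
By (5), (12) and (13), $\bar X\preceq B$. With (10) and Lemma 6, we conclude that
$$R\preceq B.\tag{14}$$

**Step 5: Sum over phases.** Let the algorithm run indefinitely, and let $R_p$ and $B_p$ be the values of $R$ and $B$ in phase $p$. The value $B_p$ is determined by the history $\mathcal H_p$ before that phase. By (14), there are an absolute constant $C_1$ and variables $J_p\ge0$ with
$$R_p\le C_1B_p+J_p,\qquad\mathbb E[J_p\mid\mathcal H_p]\le C_1e^{-\ell}B_p.\tag{15}$$

Neither $N$ nor $K$ decreases between phases, and the stopping rule forces at least one of them to double. Hence $B_{p+1}\ge\sqrt2B_p$. On every sample path, therefore,
$$\sum_{p:\,B_p\le\beta}B_p\le4\beta\qquad\text{for all }\beta>0.\tag{16}$$
A phase that starts by episode $T$ has $N\le2(N_T+HA)\le4N_T$. Since $L_{4n}\le CL_n$, such a phase satisfies
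$$B_p\le\sqrt{2NT\ell}+NL_N\le C_2\Gamma(N_T,T)\tag{17}$$
for an absolute constant $C_2$. The regret of every episode is nonnegative, so $\mathcal R^T/H$ is at most the sum of $R_p$ over these phases.

For (b), note that $\mathcal H_p$ determines whether phase $p$ starts by episode $T$. Thus (15)–(17) give
$$\mathbb E\,\mathcal R^T/H\le2C_1\,\mathbb E\sum_{p\text{ starts by }T}B_p\le8C_1C_2\,\mathbb E\,\Gamma(N_T,T).$$

For (a), let $\beta=C_2\Gamma(n,T)$ and $J=\sum_pJ_p\mathbf 1\{B_p\le\beta\}$. By (15) and (16), $\mathbb EJ\le4C_1e^{-\ell}\beta$. Markov's inequality gives $\mathbb P(J>4C_1\beta)\le e^{-\ell}\le\delta$. If $N_T\le n$ and $J\le4C_1\beta$, then (15)–(17) give $\mathcal R^T/H\le8C_1\beta$. ∎

## Appendix E. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** The states are an initial waiting state, a complete $A$-ary tree with $d$ levels, and two absorbing states called good and bad. The agent chooses a step $h\le H_0=\lfloor H/3\rfloor$ at which to leave the waiting state, and then descends the tree deterministically. An action at a leaf leads to the good or the bad state. The good state pays $1$ at each of the last $H'=H-H_0-d\ge H/3$ steps, and there are no other rewards.

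Each episode thus pulls one of $m=H_0A^d$ Bernoulli arms, indexed by departure time, leaf and action. We have $m\ge2$ and $HSA/25\le m\le HSA$. Define $\epsilon>0$ by
$$16\epsilon^2=\frac{m-1}{T}\log\frac1{4\delta}\le\frac12.$$

In the instance $\mathbb P$, arm 1 has mean $1/2+\epsilon$ and all other arms have mean $1/2$. Some arm $j\ne1$ is pulled at most $T/(m-1)$ times in expectation. Obtain $\mathbb P'$ by raising its mean to $1/2+2\epsilon$. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P,\mathbb P')\le\frac T{m-1}\cdot\frac12\log\frac1{1-16\epsilon^2}\le\log\frac1{4\delta}.$$

Let $q_t$ be the probability that $\pi^t$ pulls arm 1, and let $\mathcal E=\{\sum_tq_t\le T/2\}$. The Bretagnolle–Huber inequality [9, Theorem 14.2] gives
$$\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}\ge2\delta.$$
The regret is at least $H'\epsilon T/2$ on $\mathcal E$ in the first instance, and on $\mathcal E^c$ in the second. Substituting $\epsilon$ proves the claim. ∎

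**Proof of Theorem 2.** For each played triple, store its reward and two histograms: one for the last completed block and one for the block in progress. Each histogram has at most $|\mathcal S_T|$ entries, since the states reached after step $H$ need not be distinguished. This gives the space bound.

With the greedy actions stored, each step of interaction costs $\mathcal O(1)$. Recursion (2) changes only after a block is completed, which happens at most $M=\tilde{\mathcal O}(N_T)$ times per phase. One recomputation costs $\mathcal O(N_T(|\mathcal S_T|+I))$. By (17) and the geometric growth of $B_p$, the number of phases is logarithmic. ∎

## Appendix F. Auxiliary Lemmas

Both lemmas are standard. The first is a form of the total variance argument used in [2, 15].

**Lemma 7.** Let $\pi$ be a deterministic policy, and let $f_h:\mathcal S\to[0,c]$ with $f_{H+1}=1$. Then
$$\mathsf E^\pi\sum_h\mathrm{Var}_{x_h}f_{h+1}\le1-f_1(s_1)^2+2c\,\mathsf E^\pi\sum_h\big(f_h(s_h)-P_{x_h}f_{h+1}\big)_+.$$

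*Proof.* Since $\mathsf E^\pi P_{x_h}f_{h+1}^2=\mathsf E^\pi f_{h+1}(s_{h+1})^2$, the left-hand side equals
$$1-f_1(s_1)^2+\mathsf E^\pi\sum_h\big(f_h(s_h)^2-(P_{x_h}f_{h+1})^2\big).$$
Now use $u^2-v^2\le2c(u-v)_+$ for $u,v\in[0,c]$. ∎

**Lemma 8.** Let $\xi_1,\dots,\xi_k\in[0,H]$ be adapted to a filtration $(\mathcal F_t)$. Put $\Sigma=\sum_t\xi_t$ and $\bar\Sigma=\sum_t\mathbb E[\xi_t\mid\mathcal F_{t-1}]$. Then
$$\mathbb Ee^{(\Sigma-2\bar\Sigma)/H}\le1,\qquad\mathbb Ee^{(\bar\Sigma-2\Sigma)/(2H)}\le1.$$

*Proof.* For $z\in[0,1]$, we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Apply these to $z=\xi_t/H$, take conditional expectations, and use $1+u\le e^u$. Both exponentials are then terminal values of supermartingales that start at $1$. ∎
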